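\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{One electrode generically determines the entropy production of the nonlinear stochastic Amari model with positively correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy production depends on all the degrees of freedom of a neural field, while an experiment records only a few. For linear Gaussian models it is known that one scalar signal cannot even distinguish equilibrium from non-equilibrium. We prove that the nonlinear stochastic Amari model behaves in the opposite way. We consider fields on a compact domain of any dimension, with logistic activation, additive noise with a positive and nondegenerate spatial covariance, and a synaptic kernel regular enough for the entropy production to be finite. Among fields satisfying two explicit conditions, one on connectivity and one excluding symmetry-like degeneracies, the law of the spontaneous activity at a single point determines the whole model up to a relabelling of positions. It therefore determines the entropy production rate of the entire field. For every such noise and every electrode position, the two conditions hold for a residual set of kernels. We also characterize the equilibrium fields, and find that symmetric synapses in general dissipate. The result is a uniqueness theorem and gives no bound on the amount of data required.
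\end{abstract}

\maketitle

\section{Irreversibility of neural activity and partial observation}
\label{sec:intro}

Large-scale brain activity breaks time-reversal symmetry~\cite{lynn}, and the natural measure of this breaking is the entropy production rate. Its appeal is that it refers to spontaneous activity, so that no stimulus has to be applied. Its drawback is that it is a property of the whole system. Neural field models such as that of Amari~\cite{amari,bressloff} make the difficulty plain: the state is a function on the cortex, whereas an electrode returns one number at each time.

Lucente, Gradenigo and Salasnich~\cite{lgs} computed the entropy production of the stochastic Amari model linearized around a homogeneous state, as a first step towards its study from brain data. Their formula involves the synaptic kernel $w(x,y)$ and the noise covariance $\gamma(x,y)$ at all pairs of positions. Neither is directly measured, and within the linear theory they cannot be inferred from one electrode. A stationary scalar Gaussian process is always reversible~\cite{weiss}, and the same signal can come from linear systems in and out of equilibrium~\cite{nogo,review}.

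Here we show that this obstruction is due to the linearization. For the nonlinear model with positively correlated noise, and within an explicit generic class of fields, the law of the signal $u(p,t)$ at one point $p$ determines the domain, the input, $w$ and $\gamma$, up to a relabelling of positions. In particular it determines the exact entropy production, including that of regions with no direct synapse onto the recorded site.

The reason is the saturation of the activation function. Since the noise is positively correlated, a large fluctuation at the electrode drags the whole field to a state where all neurons are silent, or all are active. The dynamics is linear in both states, and the difference between the two gives access to a new spatial profile along which the field can be displaced. Large displacements along this profile saturate only a part of the cortex, which gives further profiles. In this way spontaneous fluctuations take the place of a family of response experiments. The proof implements this picture through exact operator identities.

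The paper is organized as follows. Section~\ref{sec:ep} recalls the definition of entropy production and earlier work on its inference. Section~\ref{sec:model} introduces the nonlinear model and finds when it is at equilibrium. Section~\ref{sec:result} states the main theorems. Section~\ref{sec:operators} constructs the operators that are determined by the recording, and Sec.~\ref{sec:reconstruction} uses them to reconstruct the field. Section~\ref{sec:generic} verifies the hypotheses in examples and in the generic case. Section~\ref{sec:conclusions} contains the conclusions.

\section{Entropy production and its inference from incomplete data}
\label{sec:ep}

Let $\mathcal P_t$ be the law of a stationary Markov process on $[0,t]$, and $\overline{\mathcal P}_t$ its image under time reversal. Following Lebowitz and Spohn~\cite{ls}, the entropy production rate is
\begin{equation}
\sigma=\frac1t\int\log\frac{d\mathcal P_t}{d\overline{\mathcal P}_t}\,d\mathcal P_t .
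\label{eq:sigma}
\end{equation}
By the chain rule for relative entropy it does not depend on $t$. It vanishes exactly when the process is reversible, and it is unchanged by invertible changes of variables. General treatments for stochastic evolution equations have recently been given in Refs.~\cite{dzz,liuge}.

Applying Eq.~\eqref{eq:sigma} to a partial observation gives only a lower bound on $\sigma$~\cite{review}. Nonlinearity can make a scalar record irreversible~\cite{arrow}, so that this bound is positive, but this does not tell how much dissipation remains hidden. Our question is whether two neural fields with the same observed law must have the same $\sigma$.

The closest identification theorem that we know is due to Albertini and Sontag~\cite{as}. They showed that a finite deterministic recurrent network is determined, within a generic class, by its response to all inputs. The use of the asymptotics of the sigmoid to identify weights goes back to their work and that of Sussmann~\cite{sussmann}. Reconstruction of finite neural field networks from spontaneous activity has been carried out when all nodes are observed~\cite{pikovsky}. In our setting there is no controlled input, the noise is unobserved, and there is a continuum of hidden units.

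Our method also borrows from two older subjects. Comparing models through words in their transition and observation operators is classical for hidden Markov chains~\cite{iak}. Commutators of a generator with an observable, and their simplification by gauge transformations, are the tools of estimation algebras in nonlinear filtering~\cite{hm}.

\section{Nonlinear stochastic Amari model: equilibrium properties}
\label{sec:model}

Let $\Omega$ be a compact connected Riemannian manifold of dimension $d\ge1$, possibly with boundary, with volume measure $dx$. The field $u(\cdot,t)\in C(\Omega)$ obeys
\begin{equation}
du(x,t)=\frac1\tau\Big[-u(x,t)+I(x)+\int_\Omega w(x,y)f(u(y,t))\,dy\Big]dt+d\xi(x,t),
\qquad f(u)=\frac1{1+e^{-u}} .
\label{eq:amari}
\end{equation}
Here $\tau>0$, and $\xi$ is a centered Gaussian field with covariance $\gamma(x,y)\min(t,s)$. The gain and threshold of the sigmoid have been absorbed in the units of $u$ and in the input $I$. We write $W$ for the integral operator with kernel $w$, and $\cH$ for the reproducing kernel Hilbert space of $\gamma$. We call the field \emph{admissible} if the following hold.
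\begin{itemize}
\item[(A1)] $I$ is continuous, $\gamma$ is H\"older continuous, $\gamma(x,y)>0$ for all $x,y$, and $\iint\gamma\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.
\item[(A2)] $w$ belongs to the Banach space $\cW$ of kernels for which $y\mapsto w(\cdot,y)$ is continuous from $\Omega$ to $\cH$, with norm $\sup_y\|w(\cdot,y)\|_\cH$.
\end{itemize}
By (A1) the noise has continuous paths and $\cH$ is dense in $C(\Omega)$. Condition (A2) gives a meaning to the factor $\gamma^{-1}$ in the Onsager--Machlup action. The drift is globally Lipschitz on $C(\Omega)$, so Eq.~\eqref{eq:amari} has a unique pathwise solution. In the proofs we measure time in units of $\tau$.

\begin{lemma}\label{lem:stationary}
An admissible field has a unique stationary law $\pi$. It is ergodic, has full support in $C(\Omega)$, and is the law of a Gaussian field plus a uniformly bounded one. Moreover $\sigma<\infty$.
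\end{lemma}

\begin{proof}
The functions $Wf(u)$ lie in a fixed compact subset of $C(\Omega)$, so the Krylov--Bogoliubov argument gives a stationary law. Every stationary solution satisfies
\[
u_0-I=\int_{-\infty}^0e^s\big[d\xi_s+Wf(u_s)\,ds\big]
=\int_{-\infty}^0e^s\big[d\xi_s+2e^sWf(u_{2s})\,ds\big].
\]
The first form gives the stated decomposition. The second is a time shift of the drift in the manner of Ref.~\cite{ms}. The shifted drift is adapted, and the time integral of its squared $\cH$ norm is bounded by a constant. By Girsanov's theorem every stationary law is equivalent to the Gaussian law of mean $I$ and covariance $\gamma/2$, with finite relative entropy. This gives full support. Since distinct ergodic laws are singular, it also gives uniqueness and ergodicity.

Let $\mathcal Q_t$ be the stationary path law for $w=0$, which is reversible. Then $\log(d\mathcal P_t/d\mathcal Q_t)$ is the sum of the log-density of $\pi$ at $u_0$, a bounded term, and a stochastic integral that is sub-Gaussian under $\mathcal Q_t$. The relative entropy of $\mathcal P_t$ with respect to $\mathcal Q_t$ is finite. By stationarity and the entropy inequality, each of the three terms and its time reversal is $\mathcal P_t$-integrable. Hence $\sigma<\infty$.
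\end{proof}

Let $\cS$ be the space of smooth functions $G$ on $C(\Omega)$ whose Fr\'echet derivative of each order $j\ge0$ is bounded by $C_je^{C_j\|u\|}$, where $\|\cdot\|$ is the supremum norm. These functions are $\pi$-integrable. For a vector field $X$ write $\partial_XG(u)=dG(u)[X(u)]$. Write $\Delta G(u)=\mathbb E\,d^2G(u)[\zeta,\zeta]$, where $\zeta$ is the noise increment over unit time. With $b$ the drift in Eq.~\eqref{eq:amari}, the generator is $L=\frac12\Delta+\partial_b$, and it maps $\cS$ into itself. If $P_t$ is the transition semigroup, Taylor's formula gives
\begin{equation}
t^{-1}(P_tG-G)\to LG\qquad(t\downarrow0,\ G\in\cS)
\label{eq:taylor}
\end{equation}
pointwise, with a bound $Ce^{C\|u\|}$ uniform in $t\le1$.

\begin{proposition}\label{prop:eq}
An admissible field has $\sigma=0$ if and only if $w(x,y)=\gamma(x,y)m(y)$ for some continuous function $m$.
\end{proposition}

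\begin{proof}
If $\sigma=0$, then $L$ is symmetric on $\cS\subset L^2(\pi)$. The operators $D_x=[L,u(x)]=\partial_{\gamma(\cdot,x)}+b(u)(x)$ are then antisymmetric, and so are their commutators. But $[D_x,D_z]$ is multiplication by
\begin{equation}
\int\big[w(z,y)\gamma(x,y)-w(x,y)\gamma(z,y)\big]f'(u(y))\,dy ,
\label{eq:curl}
\end{equation}
and is therefore also symmetric. So \eqref{eq:curl} vanishes $\pi$-almost everywhere, hence for all $u$. Letting $u\to-\infty$ outside an arbitrary open set shows that the bracket vanishes identically. This is the claim, with $m(y)=w(y,y)/\gamma(y,y)$.

Conversely, let $w=\gamma m$ and $\Phi(u)=\int m\log(1+e^u)\,dx$. By the formulas of Girsanov and It\^o, the solution started from the Gaussian law weighted by $e^{2\Phi}$ has a density with respect to $\mathcal Q_t$ proportional to $\exp[\Phi(u_0)+\Phi(u_t)-\int_0^tU(u_s)\,ds]$, for some function $U$. This is invariant under time reversal.
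\end{proof}

For constant $m$ the gradient structure is that of Kuehn and T\"olle~\cite{kt}. If $f'$ is replaced by a constant, the vanishing of \eqref{eq:curl} is the equilibrium condition of Ref.~\cite{lgs}. The nonlinear condition is much stronger. In the translation-invariant case the linearized model gives $\sigma=0$ for every even kernel, whereas the full model has $\sigma>0$ unless $w$ is a multiple of $\gamma$.

\section{Entropy production from one electrode}
\label{sec:result}

Place an electrode at $p\in\Omega$. To include symmetric models in the same statement we allow $n\ge0$ additional electrodes $q_1,\dots,q_n$; the main case is $n=0$. The \emph{recording} is the stationary process $(u(p,t),u(q_1,t),\dots,u(q_n,t))$. Let $K$ be the integral operator with kernel
\begin{equation}
K(x,y)=\frac1{\gamma(x,p)}\Big[w(x,y)-\frac{\gamma(x,y)\,w(p,y)}{2\gamma(p,y)}\Big].
\label{eq:K}
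\end{equation}
We say that the field is \emph{visible} from these electrodes if the following hold.
\begin{itemize}
\item[(V1)] The only closed set $Z$ such that $\supp w(x,\cdot)\subset Z$ for all $x\in Z\cup\{p\}$ is $Z=\Omega$.
\item[(V2)] The smallest algebra of continuous functions that contains the constants and the ratios $\gamma(\cdot,q_j)/\gamma(\cdot,p)$, and is mapped into itself by $K$, separates the points of $\Omega$.
\end{itemize}

Condition (V1) says that every region influences $p$ through some chain of synapses. It holds if $w(x,x)\ne0$ for all $x$, since $Z$ is then nonempty and open. It cannot be dropped: the field on $Z\cup\{p\}$ evolves autonomously, so the input elsewhere has no effect on $u(p,t)$.

For one electrode, (V2) asks that the functions $K1$, $K(K1)$, $K((K1)^2),\dots$ tell any two points apart. It fails, for instance, when a nontrivial symmetry of the two kernels fixes $p$.

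\begin{theorem}\label{thm:main}
Let $(\Omega,\tau,I,w,\gamma)$ and $(\Omega',\tau',I',w',\gamma')$ be admissible fields, visible from $(p,q_1,\dots,q_n)$ and $(p',q_1',\dots,q_n')$ respectively, with $n\ge0$. Suppose that their recordings have the same law. Then $\tau=\tau'$, and there is a homeomorphism $\iota:\Omega\to\Omega'$, taking each electrode to the corresponding one, such that
\[
I'(\iota x)=I(x),\qquad\gamma'(\iota x,\iota y)=\gamma(x,y),\qquad
\int_{\Omega'}w'(\iota x,y')\psi(y')\,dy'=\int_\Omega w(x,y)\psi(\iota y)\,dy
\]
for all $x,y\in\Omega$ and $\psi\in C(\Omega')$. In particular the two stationary fields have the same law after relabelling, and $\sigma=\sigma'$.
\end{theorem}

\begin{theorem}\label{thm:generic}
Fix $\Omega$, $\tau$, any $I$ and $\gamma$ satisfying (A1), and any $p\in\Omega$. The kernels for which the field is visible from the single electrode $p$, and has $\sigma>0$, contain a dense $G_\delta$ subset of $\cW$.
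\end{theorem}

By ergodicity, one infinitely long recording almost surely determines its own law. Within the visible class it therefore determines $\sigma$. It also determines the evolution equation, and hence the response to stimuli, although no stimulus is applied.

\section{Operators determined by the recording}
\label{sec:operators}

In this section and the next we work under the hypotheses of Theorem~\ref{thm:main}. Primes refer to the second field.

\subsection{A change of variables and of gauge}

The quadratic variation of $u(p,t)$ determines $\gamma_0=\gamma(p,p)$. By Lemma~\ref{lem:stationary}, $-\log\pi(u(p)>s)\sim s^2/(\tau\gamma_0)$ as $s\to\infty$. Hence $\gamma_0=\gamma_0'$ and $\tau=\tau'$, and we may take $\tau=1$ in both fields. Put
\[
g(x)=\gamma(x,p),\qquad a(y)=w(p,y),\qquad v=\frac{u-I}g,\qquad F(v)=f(I+gv),
\]
and introduce the kernels
\[
c(x,y)=\frac{\gamma(x,y)}{g(x)g(y)},\qquad J(x,y)=\frac{w(x,y)}{g(x)},\qquad R(x,y)=J(x,y)-c(x,y)a(y).
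\]
Then $K(x,y)=J(x,y)-\frac12c(x,y)a(y)$, and
\begin{equation}
c(x,p)=1/\gamma_0,\qquad R(p,y)=0,\qquad K(p,y)=a(y)/(2\gamma_0).
\label{eq:atp}
\end{equation}
The letters $J$ and $R$ also denote the integral operators, and $C\nu=\int c(\cdot,y)\,\nu(dy)$ for a finite signed measure $\nu$.

From now on $v$ is the state variable, $\pi$ is its stationary law, and $\Delta$ refers to its noise covariance $c$. The generator is
\[
L=N+\partial_{JF(v)},\qquad N=\tfrac12\Delta-\partial_v .
\]
Let $B(v)=\int(a/g)\log(1+e^{I+gv})\,dx$, whose differential is the measure $aF(v)\,dx$. The product rule gives
\begin{equation}
\cL:=e^BLe^{-B}=N+V,\qquad V=\partial_{R\varphi}+\int a\varphi v\,dx-Q(\varphi),\qquad\varphi=F(v),
\label{eq:V}
\end{equation}
where
\[
Q(\varphi)=\int a\varphi\,K\varphi\,dx+\frac12\int a(x)g(x)c(x,x)\varphi(x)(1-\varphi(x))\,dx .
\]

For $h\in C(\Omega)$ and a finite signed measure $\nu$, define
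\[
T(h,\nu)=\partial_h+\nu(v),\qquad\rho_\nu(y)=\int R(x,y)\,\nu(dx),
\]
where $\nu(v)=\int v\,d\nu$ acts by multiplication. Since $[N,\partial_h]=\partial_h$ and $[N,\nu(v)]=\partial_{C\nu}-\nu(v)$, we have
\begin{equation}
[N,T(h,\nu)]=T(h+C\nu,-\nu).
\label{eq:NT}
\end{equation}
We shall also use the family
\begin{equation}
V_s^{h,\nu}=\partial_{R\varphi}+\int a\varphi\,(v+sh)\,dx-s\int\rho_\nu\varphi\,dx-Q(\varphi),\qquad\varphi=F(v+sh).
\label{eq:Vs}
\end{equation}
Commutation with $\partial_h$ differentiates the coefficients of an operator, and $[\nu(v),\partial_{R\varphi}]=-\int\rho_\nu\varphi\,dx$. Therefore
\begin{equation}
V_0^{h,\nu}=V,\qquad\frac d{ds}V_s^{h,\nu}=[T(h,\nu),V_s^{h,\nu}].
\label{eq:flow}
\end{equation}
Positivity of the noise covariance gives $g_*=\min g>0$, and hence the saturation estimate
\begin{equation}
\big|F(v+r)(x)-\mathbf 1_{r>0}\big|\le C_0e^{C_0\|v\|}e^{-g_*|r|},\qquad r\in\mathbb R.
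\label{eq:sat}
\end{equation}
The derivatives of $F(v+r)(x)$ with respect to $v(x)$ obey bounds of the same form.

\subsection{Paired operators}

Let $\cD$ be the algebra of operators on $\cS$ generated by $\Delta$, multiplication by elements of $\cS$, and the derivatives $\partial_X$ along smooth vector fields obeying the same growth bounds. Define
\[
\langle A\rangle=\int e^{-B}A(e^B)\,d\pi,\qquad A\in\cD .
\]
We say that $G_k\to G$ in $\cS$ if the derivatives of each order converge uniformly on bounded sets, with an exponential bound independent of $k$. Every element of $\cD$ preserves this convergence, and so does integration against $e^{-B}d\pi$. For operators, $A_k\to A$ means $A_kG\to AG$ for every $G\in\cS$.

Let $y_0,\dots,y_k$ be monomials in the recorded values. The recording determines the correlation function $\int y_0P_{t_1}y_1\cdots P_{t_k}y_k\,d\pi$. Using \eqref{eq:taylor}, differentiate it at $t_k=0$, then at $t_{k-1}=0$, and so on. The result is
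\[
\int y_0Ly_1\cdots Ly_k\,d\pi=\langle y_0\cL y_1\cdots\cL y_k\rangle .
\]
Thus $\langle A\rangle=\langle A'\rangle'$ for all $(A,A')$ in the unital subalgebra of $\cD\times\cD'$ generated by $(\cL,\cL')$ and the pairs of corresponding recorded values.

By Zorn's lemma, enlarge this subalgebra to one that is maximal with this property. Write $A\approx A'$, and call the two operators \emph{paired}, when $(A,A')$ belongs to it. Pairing is preserved by linear combinations, products and commutators. Paired scalars are equal.

\begin{lemma}\label{lem:closure}
(a) If $X_k\approx X_k'$, $X_k\to X\in\cD$ and $X_k'\to X'\in\cD'$, then $X\approx X'$.

(b) Let $X_s\in\cD$, $s\in\mathbb R$, be such that $s\mapsto\langle A_1X_sA_2\rangle$ is real analytic for all $A_1,A_2\in\cD$, with $k$-th derivative $\langle A_1X^{(k)}A_2\rangle$ at $0$. Assume the same for $X'_s$. If $X^{(k)}\approx X'^{(k)}$ for all $k\ge0$, then $X_s\approx X_s'$ for every $s$.
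\end{lemma}

\begin{proof}
By maximality it suffices to show that the two averages agree on words containing paired operators and $j$ copies of the new pair. We use induction on $j$, the case $j=0$ being the definition.

In (a), replace one copy by $(X_k,X_k')$, apply the induction hypothesis, and let $k\to\infty$. In (b), replace one copy by $(X_r,X_r')$. The difference of the two averages is analytic in $r$, and all its derivatives at $0$ vanish by the induction hypothesis. It therefore vanishes at $r=s$.
\end{proof}

The analyticity required in (b) holds for $V_s^{h,\nu}$. Indeed $f$ and each of its derivatives are holomorphic and bounded on $|\operatorname{Im}z|<\pi/2$. So the coefficients in \eqref{eq:Vs} extend to a complex strip in $s$, with growth bounds that are locally uniform in $s$.

\begin{lemma}\label{lem:N}
$N\approx N'$, $V\approx V'$, and $T(1,0)\approx T'(1,0)$.
\end{lemma}

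\begin{proof}
Let $y=u(p)=I(p)+\gamma_0v(p)$. By \eqref{eq:atp},
\[
D:=[\cL,y]=T(1,-\gamma_0\delta_p),\qquad\rho_{\delta_p}=0,
\]
and $D\approx D'$. Equation \eqref{eq:NT} gives $[D,N]=-\gamma_0v(p)$, so $[D,[D,N]]=-\gamma_0$. By \eqref{eq:flow}, the iterated commutators of $D$ with $\cL$ are the derivatives at $s=0$ of
\[
N-s\gamma_0v(p)-\tfrac12s^2\gamma_0+V_s^{1,0}.
\]
Apply Lemma~\ref{lem:closure}(b) and add $sy+\frac12s^2\gamma_0$ to obtain
\[
N+sI(p)+V_s^{1,0}\approx N'+sI'(p')+V_s'^{\,1,0}.
\]
By \eqref{eq:sat}, $V_s^{1,0}\to0$ as $s\to-\infty$, and likewise in the second field. Dividing by $s$ and passing to the limit gives $I(p)=I'(p')$. Subtracting $sI(p)$ and passing to the limit again gives $N\approx N'$. Finally $V=\cL-N$ and $T(1,0)=D+y-I(p)$.
\end{proof}

Write $(h,\nu)\sim(h',\nu')$ if $T(h,\nu)\approx T'(h',\nu')$. It is enough to know this pairing up to additive constants: by \eqref{eq:NT}, commuting twice with $N$ returns $T(h,\nu)$ and removes the constant. The relation $\sim$ is linear, and it is closed under uniform limits of the functions and total variation limits of the measures. Averaging $T$ and $[N,T]$ gives
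\begin{equation}
(h,\nu)\sim(h',\nu')\quad\Longrightarrow\quad(h+\tfrac12C\nu,0)\sim(h'+\tfrac12C'\nu',0).
\label{eq:project}
\end{equation}

\subsection{Saturating a part of the field}

The next lemma is the central step. It produces new paired operators of the form $T(h,\nu)$ from old ones, by a rule that is nonlinear in $h$.

\begin{lemma}\label{lem:saturation}
Suppose $(h,\nu)\sim(h',\nu')$, and put $\mu=(a-\rho_\nu)e^h\,dx$ and $\mu'=(a'-\rho'_{\nu'})e^{h'}dx'$. Then
\[
\mu(\Omega)=\mu'(\Omega')\qquad\text{and}\qquad(Re^h,\mu)\sim(R'e^{h'},\mu').
\]
\end{lemma}

\begin{proof}
For every real $\lambda$ we have $(h-\lambda,\nu)\sim(h'-\lambda,\nu')$. By \eqref{eq:flow} and Lemmas~\ref{lem:closure}(b) and~\ref{lem:N}, the operator $V_s^{h-\lambda,\nu}$ is paired with its primed version. Fix $\Lambda>\max(\max h,\max h')$ and set
\[
X_s=\int_{-\infty}^\Lambda e^\lambda\,V_s^{h-\lambda,\nu}\,d\lambda .
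\]
The coefficients of $V_s^{h-\lambda,\nu}$ are continuous in $\lambda$ and grow at most linearly in $|\lambda|$. Taking limits of Riemann sums gives $X_s\approx X_s'$.

We expand $X_s$ as $s\to+\infty$. Let $\varphi=F(v+s(h-\lambda))$. By \eqref{eq:sat}, $\varphi\to\mathbf 1_{h>\lambda}$ in $L^1(e^\lambda d\lambda\,dx)$, and its derivatives in $v$ tend to zero in the same space. Since $\int_{-\infty}^he^\lambda d\lambda=e^h$, the terms of \eqref{eq:Vs} without an explicit factor $s$ contribute
\[
\partial_{Re^h}+\int ae^hv\,dx+\text{const}+o(1).
\]
For the two remaining terms fix $x$, write $\varphi=\mathbf 1_{h>\lambda}+(\varphi-\mathbf 1_{h>\lambda})$, and substitute $r=s(h-\lambda)$ in the second part. This gives
\begin{align*}
s\int_{-\infty}^\Lambda e^\lambda(h-\lambda)\varphi\,d\lambda
&=se^h+\frac{e^h}s\int_{s(h-\Lambda)}^\infty re^{-r/s}\big[F(v+r)-\mathbf 1_{r>0}\big]dr=se^h+o(1),\\
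s\int_{-\infty}^\Lambda e^\lambda\varphi\,d\lambda
&=se^h+e^h\int_{s(h-\Lambda)}^\infty e^{-r/s}\big[F(v+r)-\mathbf 1_{r>0}\big]dr=se^h+e^h\Big(v+\frac Ig\Big)+o(1).
\end{align*}
In the last step we used $\int_{\mathbb R}[f(z+gr)-\mathbf 1_{r>0}]\,dr=z/g$. For $s\ge2/g_*$, estimate \eqref{eq:sat} dominates these integrands and all their derivatives in $v$. All limits therefore hold in the sense required by Lemma~\ref{lem:closure}(a). Altogether,
\[
X_s=s\,\mu(\Omega)+T(Re^h,\mu)+\text{const}+o(1),
\]
and likewise for $X_s'$. Dividing by $s$ gives $\mu(\Omega)=\mu'(\Omega')$. Subtracting the common divergent term then gives the second assertion.
\end{proof}

\section{Reconstruction of the field}
\label{sec:reconstruction}

We now prove Theorem~\ref{thm:main} in four steps.

\emph{Step 1: the domain.} Regard a pair of functions as one function on the disjoint union $\Omega\sqcup\Omega'$, and let
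\[
\cF=\{(h,h'):(h,0)\sim(h',0)\},\qquad
\cC=\overline{\operatorname{span}}\{(e^h,e^{h'}):(h,h')\in\cF\}.
\]
The set $\cF$ is a closed subspace containing the constants. Hence $\cC$ is a closed unital algebra containing $\cF$. Since $u(q_j)=I(q_j)+g(q_j)v(q_j)$, implication \eqref{eq:project} shows that $\cF$ contains $(\gamma(\cdot,q_j)/g,\gamma'(\cdot,q_j')/g')$.

Lemma~\ref{lem:saturation} with $\nu=0$ gives, for all $(\psi,\psi')\in\cC$,
\begin{equation}
\int a\psi\,dx=\int a'\psi'\,dx',\qquad(R\psi,a\psi\,dx)\sim(R'\psi',a'\psi'\,dx').
\label{eq:basic}
\end{equation}
By \eqref{eq:project} it follows that $(K\psi,K'\psi')\in\cF\subset\cC$. Condition (V2), for each of the two fields, now shows that $\cC$ separates the points of $\Omega$ and separates the points of $\Omega'$.

Let $Z\subset\Omega$ be the set of points that $\cC$ does not separate from some point of $\Omega'$. That point is unique; call it $\iota x$. By compactness, $\iota$ is a homeomorphism from the closed set $Z$ onto a closed set $Z'\subset\Omega'$. By the Stone--Weierstrass theorem,
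\[
\cC=\{(\psi,\psi'):\psi=\psi'\circ\iota\text{ on }Z\}.
\]
Suppose two measures satisfy $\alpha(\psi)=\alpha'(\psi')$ on $\cC$. Testing against $(\psi,0)$ with $\psi|_Z=0$ shows that $\alpha$ is supported in $Z$. Likewise $\alpha'$ is supported in $Z'$, and then $\alpha'=\iota_*\alpha$.

By \eqref{eq:basic} this applies to $a\,dx$ and $a'dx'$. For $x\in Z$ it also applies to $K(x,y)\,dy$ and $K'(\iota x,y')\,dy'$, because $(K\psi,K'\psi')\in\cC$. Thus $a(y)=0$ and $K(x,y)=0$ whenever $x\in Z$ and $y\notin Z$, and so $w(x,y)=0$ by \eqref{eq:K}. Together with $\supp a\subset Z$, condition (V1) gives $Z=\Omega$. In the same way $Z'=\Omega'$.

From now on identify $\Omega'$ with $\Omega$ through $\iota$, keeping the notation $dx'$ for the second volume measure. We have shown that $a\,dx=a'dx'$, that $K=K'$ as operators, and that $\cC$ is the diagonal $\{(\psi,\psi)\}$. In particular the two components of any element of $\cF$ are equal, and their exponentials span a dense subspace of $C(\Omega)$.

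\emph{Step 2: paired displacements coincide.} Let $(h,\nu)\sim(h',\nu')$, and abbreviate $\rho=\rho_\nu$, $\rho'=\rho'_{\nu'}$. We claim that
\begin{equation}
h=h',\qquad(0,\rho\psi\,dx)\sim(0,\rho\psi\,dx)\quad\text{for all }\psi\in C(\Omega).
\label{eq:step2}
\end{equation}
Apply Lemma~\ref{lem:saturation} to $(\epsilon h+k,\epsilon\nu)\sim(\epsilon h'+k,\epsilon\nu')$, with $\epsilon\in\mathbb R$ and $(k,k)\in\cF$. By the density of the span of the $e^k$, its first assertion gives an equality of measures,
\[
\mu_\epsilon:=(a-\epsilon\rho)e^{\epsilon h}dx=(a'-\epsilon\rho')e^{\epsilon h'}dx' .
\]
Its second assertion gives
\begin{equation}
\big(R(\psi e^{\epsilon h}),\psi\mu_\epsilon\big)\sim\big(R'(\psi e^{\epsilon h'}),\psi\mu_\epsilon\big),\qquad\psi\in C(\Omega).
\label{eq:eps}
\end{equation}
Apply \eqref{eq:project} to this pair. The two resulting functions are equal by Step 1. Evaluate them at a point $x$. As $\psi$ is arbitrary, we obtain
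\[
\Big[K(x,y)-\frac\epsilon2c(x,y)\rho(y)\Big]e^{\epsilon\theta(y)}dy=K(x,y)\,dy-\frac\epsilon2c'(x,y)\rho'(y)\,dy',
\qquad\theta=h-h'.
\]
The right side is affine in $\epsilon$. The coefficients of $\epsilon^2$ and $\epsilon^3$ on the left must vanish, which gives
\[
K\theta^2=c\rho\,\theta,\qquad2K\theta^3=3c\rho\,\theta^2
\]
pointwise in $(x,y)$. Hence $K(x,y)\theta(y)^3=0$.

The set $\Omega_0=\{y:w(\cdot,y)\not\equiv0\}$ is dense, by (V1) applied to its closure. For $y\in\Omega_0$ we have $K(\cdot,y)\not\equiv0$: this follows from \eqref{eq:atp} if $a(y)\ne0$, and from \eqref{eq:K} if $a(y)=0$. Therefore $h=h'$. To finish, take $\epsilon=1$ in \eqref{eq:eps}, replace $\psi$ by $\psi e^{-h}$, and subtract the result from \eqref{eq:basic}. This proves \eqref{eq:step2}.

\emph{Step 3: the hidden values of the field.} Let $\mathcal M$ be the set of $\eta\in C(\Omega)$ such that $(0,\eta\psi\,dx)\sim(0,\eta\psi\,dx)$ for all $\psi\in C(\Omega)$. It is an ideal. Let $O$ be the open set of points where some element of $\mathcal M$ is nonzero. Every continuous function with compact support in $O$ is a multiple of a finite sum of squares of elements of $\mathcal M$, and so belongs to $\mathcal M$. We show that $O$ is dense.

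Let $\eta$ be continuous with compact support in $O$, or in $\{a\ne0\}$. Then $\nu=\eta\,dx$ occurs in a pair $(h,\nu)\sim(h',\nu')$; in the second case this is \eqref{eq:basic} with $\psi=\eta/a$. By \eqref{eq:step2}, $\rho_\nu\in\mathcal M$, so $\rho_\nu$ vanishes outside $O$. Writing $Z_1$ for the closure of $O\cup\{a\ne0\}$, we conclude that
\begin{equation}
R(x,y)=0\qquad\text{for }x\in Z_1,\ y\notin O.
\label{eq:Rzero}
\end{equation}
For $y\notin Z_1$ we have $a(y)=0$ and $R(x,y)=w(x,y)/g(x)$. Thus (V1) gives $Z_1=\Omega$.

If $O$ were not dense, there would be a nonzero $\eta$ with compact support in $\{a\ne0\}\setminus\overline O$. By \eqref{eq:Rzero}, $R(\eta\psi/a)=0$ for every $\psi$. Then \eqref{eq:basic} and the equality $h=h'$ in \eqref{eq:step2} would give $\eta\in\mathcal M$. This contradicts the definition of $O$.

\emph{Step 4: the coefficients.} For $\nu=\eta\,dx$ with $\eta\in\mathcal M$, multiplication by $\nu(v)$ is paired with multiplication by the same functional in the second field. Call a polynomial in these functionals a test polynomial. For such a polynomial $G$, the identity $\langle G\rangle=\langle G\rangle'$ reads $\int G\,d\pi=\int G\,d\pi'$.

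The functionals have all exponential moments, and countably many of them separate the elements of $C(\Omega)$, by Step 3. Hence $\pi=\pi'$, and the test polynomials are dense in $L^2(\pi)$.

For two such measures, $[[\cL,\nu_1(v)],\nu_2(v)]$ is the scalar $\nu_1(C\nu_2)$. Therefore $c=c'$. Since $K=K'$ and $a\,dx=a'dx'$, also $J=J'$ as operators. Next, for every test polynomial $G$,
\[
\langle G\,\cL\,\nu(v)\rangle=\int G(v)\,\nu\big(-v+JF(v)\big)\,d\pi .
\]
Comparing the two fields gives $Jf(I+gv)=Jf(I'+g'v)$ for $\pi$-almost every $v$. By continuity and full support this holds for every $v\in C(\Omega)$. Let $v$ tend pointwise to a constant $r$ on an arbitrary open set and to $-\infty$ elsewhere. We obtain
\[
f(I(y)+g(y)r)=f(I'(y)+g'(y)r),\qquad y\in\Omega_0,\ r\in\mathbb R.
\]
Hence $I=I'$ and $g=g'$. It follows that $\gamma=\gamma'$ and $W=W'$.

Finally, $g=g'$ says that $\gamma(\cdot,p)=\gamma(\cdot,p')$, and Step 1 gives $\gamma(\cdot,q_j)=\gamma(\cdot,q_j')$. By (A1), corresponding electrodes coincide. The two fields obey the same equation and have the same stationary law, so $\sigma=\sigma'$. This proves Theorem~\ref{thm:main}.\hfill$\square$

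\section{Visible fields: explicit examples and the generic case}
\label{sec:generic}

\emph{One electrode on an interval.} Let $\Omega=[0,1]$, $\gamma(x,y)=e^{-|x-y|}$ and $p=0$. Here $\cH$ is the Sobolev space $H^1$, so every $C^1$ kernel is admissible. Suppose, as in Ref.~\cite{lgs}, that $\int w(x,y)\,dy=\tilde w$ does not depend on $x$. Suppose also that $\tilde w>0$, that $w(x,x)\ne0$ for all $x$, and that $a=w(0,\cdot)$ is nonincreasing. Then $c(x,y)=e^{2\min(x,y)}$, and for $x>0$
\[
\frac d{dx}K1(x)=e^{2x}\Big[\tilde we^{-x}-\int_x^1a(y)\,dy\Big]\ge\tilde we^{2x}\big[e^{-x}-(1-x)\big]>0 .
\]
So $K1$ alone separates points, and the field is visible from one endpoint. This family includes synapses of arbitrarily short range.

\emph{Symmetric fields on a periodic domain.} Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, $\gamma(x,y)=\exp\sum_i\cos(x_i-y_i)$ and $p=0$. Add electrodes at $\pi/2$ and $\pi$ along each axis. The ratios in (V2) are $e^{\sin x_i-\cos x_i}$ and $e^{-2\cos x_i}$, which separate points. Every $w\in\cW$ that is nonzero at all points of the diagonal is therefore visible from these $2d+1$ electrodes, whatever its symmetries.

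\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For each nonempty set $U$ in a countable base of $\Omega$, the condition that $w(p,\cdot)$ does not vanish identically on $U$ is open and dense in $\cW$. Together these conditions imply (V1). By Proposition~\ref{prop:eq}, the kernels with $\sigma=0$ form a closed subspace. It is proper, since it does not contain $w(x,y)=\eta(x)$ when $\eta\in\cH$ is nonzero and $\eta(p)=0$.

For (V2), put $\phi=K1$. Let $\mathcal U_\delta$ be the set of kernels for which the functions $K(\phi^j)$, $j\ge1$, separate all pairs of points at distance at least $\delta$. It is open, by compactness and because each of these functions depends continuously on $w$. By Baire's theorem it suffices to prove that it is dense for every $\delta>0$. We use the covering argument of embedding theory~\cite{syc}.

Consider adding $\eta(x)\chi(y)$ to $w$, where $\eta\in\cH$, $\eta(p)=0$, and $\chi$ is continuous. This leaves $a$ unchanged and adds $\eta(x)\chi(y)/g(x)$ to $K(x,y)$. The functions $\eta/g$ that arise in this way separate points, because $\cH/g$ is dense in $C(\Omega)$ and contains the constants. By compactness, finitely many of them, $\eta_1/g,\dots,\eta_M/g$, separate all pairs at distance at least $\delta$.

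After an arbitrarily small perturbation with $\chi=1$, we may assume that $\phi$ is not constant. Since $\Omega$ is connected, the powers of $\phi$ are linearly independent. All elements of $\cH/g$, and in particular all $K(\phi^j)$, are H\"older continuous with a common exponent $\alpha>0$.

Choose an integer $k>2d/\alpha$, and continuous functions $\chi_1,\dots,\chi_k$ such that $\int\chi_j\phi^l\,dx=\delta_{jl}$ for $0\le l\le k$. Add $\sum_{j,i}t_{ji}\eta_i(x)\chi_j(y)$ to $w$, with $t\in[-1,1]^{kM}$. The function $\phi$ is unchanged, and $K(\phi^j)$ becomes
\[
K(\phi^j)+\sum_it_{ji}\,\eta_i/g,\qquad1\le j\le k.
\]
Cover the pairs at distance at least $\delta$ by $O(r^{-2d})$ balls of radius $r$ centered at such pairs. If some pair in a ball is not separated, then each of the $k$ functions takes values differing by $O(r^\alpha)$ at the two points of the central pair.

The $j$-th difference is affine in $(t_{ji})_i$, with gradient bounded away from zero uniformly in the pair. The corresponding parameters therefore have volume $O(r^{k\alpha})$. Summing over the balls, the set of bad parameters has volume $O(r^{k\alpha-2d})$ for all small $r$, and so has volume zero. Arbitrarily small values of $t$ thus give kernels in $\mathcal U_\delta$.
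\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have shown that, among admissible and visible Amari fields, the spontaneous activity at one point determines the whole field and its entropy production, and that visibility from one electrode is generic. The saturation of the firing rate, which is discarded by linearization, carries the information. A second consequence concerns the way noise is added to the deterministic model. Within this class its spatial covariance is fixed by the recording, together with the synaptic kernel, and Proposition~\ref{prop:eq} then decides whether the field is at equilibrium.

The result has definite limits. Both fields being compared must be visible: we have not excluded that a degenerate field imitates a visible one. We do not claim that (V2) is necessary, and for symmetric fields we have used additional electrodes. The proof relies on the exact logistic activation and on additive noise with positive covariance. It also uses correlation functions of all orders and analytic continuation, so it provides no error bound for a recording of finite length. How much of the entropy production can be recovered stably from such a recording remains open.

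\end{document}
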